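\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\prox}{prox}

\title{A fixed-time forward-backward dynamical system for monotone inclusions without error bounds, in every finite-dimensional norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that solving a monotone inclusion in fixed time requires neither an error bound nor an inner product. One explicit autonomous system reaches an exact zero of every locally Lipschitz operator on $\R^n$ that has a zero and is monotone (accretive) with respect to some norm. The bound on its settling time is independent of the initial point, the operator, the norm and the dimension. Its speed is bounded in terms of the dimension and the initial data. The main step is to prove that a flow with a moving anchor has finite length in every finite-dimensional normed space. The same proof shows that the fast Krasnoselskii--Mann iteration has summable residuals for every nonexpansive map with a fixed point in such a space. Conversely, a uniform length bound characterizes finite-dimensional spaces among Banach spaces. For $\delta$-contractions in infinite-dimensional $L^p$, $1<p<\infty$, the optimal settling time at unit speed has order $(\log\frac1{1-\delta})^{1-1/\max\{p,2\}}$ as $\delta\to1$.
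\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space. We consider the problem of finding $x^*\in X$ with
\begin{equation}\label{inc}
0\in A(x^*)+B(x^*),
\end{equation}
where $A:X\to2^X$ and $B:X\to X$. Composite convex minimization is the case $A=\partial g$, $B=\nabla f$, and a variational inequality is the case where $A$ is a normal cone. When the resolvent $J_{\lambda A}=(Id+\lambda A)^{-1}$ is single-valued and everywhere defined, the solutions are the zeros of
\begin{equation}\label{FB}
F=Id-T,\qquad T=J_{\lambda A}\circ(Id-\lambda B).
\end{equation}

Fixed-time stability, due to Polyakov \cite{Pol}, asks that a dynamical system reach its target before a time that does not depend on the initial point. Garg et al.\ \cite{Garg} obtained it for strongly monotone variational inequalities. Tran, Hai, An and Vuong \cite{THAV} obtained it for \eqref{inc} in Euclidean space, by multiplying the field $-F$ by a gain with two powers. Their generalized monotonicity assumption makes $T$ a contraction, and their time bound diverges as the contraction factor tends to $1$. Variants with other gains appear in \cite{Tran,Khan}, and a result based on a linear error bound appears in \cite{AGN}. The conclusion of \cite{THAV} asks what happens under weaker assumptions, and in infinite-dimensional Hilbert or Banach spaces.

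Both are questions about length. Any convergent curve can be traversed in a prescribed time if the speed may blow up. With bounded speed, as in \cite{Garg,THAV}, this is possible exactly when the curve has finite length. Length is also a standard measure of the cost of an analog computation \cite{BGP}.

In finite dimension, gradient curves of convex functions have finite length \cite{MP}; see \cite{GBR} for quantitative bounds. The reason is that they are self-contracted. Bounded self-contracted curves are rectifiable in every finite-dimensional norm \cite{ST,Zol}, and this tolerates small relative errors \cite{DDD,DT}. However, trajectories of a general monotone operator are not self-contracted, and inertia can produce infinite length even for a convex function \cite{Ryu}. In Euclidean space one can chase cutting planes with bounded total movement \cite{BBEKU}. That approach stores the cuts and needs them to be convex, which fails for general norms.

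Our nominal system is not new. It is a first-order form of the Fast OGDA dynamics of Bo\c t, Csetnek and Nguyen \cite{BCN}, with the parameters of Bo\c t, Chenchene and Fadili \cite{BCF}; moving anchors also appear in \cite{ACS}. Its discretization is the fast Krasnoselskii--Mann method \cite{BN,BCF}. In Hilbert spaces, \cite{BCN,BCF} prove weak convergence, $\|F(x(t))\|=o(1/t)$ and $\int t\|F(x(t))\|^2dt<\infty$. These estimates do not imply finite length, and the energies behind them need an inner product. In general normed spaces, Halpern's iteration has residual $O(1/k)$ \cite{SS}, which is the optimal dimension-free order for Mann-type iterations \cite{CC}. This rate is not summable.

The contributions of this article are the following.
\begin{enumerate}
\item In every finite-dimensional normed space, and for every locally Lipschitz accretive $F$ with a zero, the nominal trajectory has finite length and $\int\|F(x(t))\|dt<\infty$ (Theorem \ref{length}). The proof replaces energy dissipation by a recurrence argument.
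\item A rescaling of this flow solves all these problems within one explicit time (Theorem \ref{fixed}). This covers the setting of \cite{THAV}, merely monotone inclusions, and operators that are monotone only for an unknown non-Euclidean norm.
\item The discrete method has summable residuals and finite length for every nonexpansive map with a fixed point, in every finite-dimensional norm (Theorem \ref{disc}).
\item In an infinite-dimensional Banach space, no system using local information has a uniform length bound. In $\ell_2$, every such system fails on some single problem. For contractions our system works in every Banach space, and its length has the optimal order in Hilbert and $L^p$ spaces (Theorem \ref{banach}).
\end{enumerate}

Section \ref{prel} collects preliminaries. Section \ref{main} introduces and analyzes the dynamical systems, and Section \ref{secdisc} treats the discretization. Applications and examples follow in Sections \ref{appl} and \ref{illus}, and Section \ref{concl} concludes.

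\section{Preliminaries}\label{prel}

\subsection{Monotone and accretive operators}

For $\mu\ge0$, an operator $F:X\to X$ is \emph{$\mu$-accretive} if
\[
\|x-x'+h(F(x)-F(x'))\|\ge(1+h\mu)\|x-x'\|\qquad\text{for all }x,x'\in X,\ h>0.
\]
It is \emph{accretive} if this holds with $\mu=0$. In a Hilbert space, accretive means monotone. If $T$ is $\delta$-Lipschitz with $\delta\le1$, then $Id-T$ is $(1-\delta)$-accretive, by the triangle inequality. Our standing assumption is:
\begin{itemize}
\item[{\bf(H)}] $F$ is accretive and Lipschitz on bounded sets, and $S=\{x:F(x)=0\}$ is nonempty.
\end{itemize}
In a Hilbert space, and for any $\mu\in\R$, an operator $A$ is (maximal) \emph{$\mu$-monotone} if $A-\mu Id$ is (maximal) monotone. We refer to \cite{BC} for standard facts on resolvents.

\begin{lemma}\label{reduce}
Suppose that \eqref{inc} has a solution, and let $\lambda>0$.
\begin{enumerate}
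\item If the operator $T$ in \eqref{FB} is a nonexpansive map of $X$, then $F=Id-T$ satisfies {\bf(H)}.
\item Let $X$ be a Hilbert space. Let $A$ be maximal $\mu_A$-monotone, and let $B$ be $\mu_B$-monotone and Lipschitz on bounded sets, with $\mu_A+\mu_B\ge0$. Put $R=Id-J_{\lambda(A-\mu_AId)}$. Then
\[
F(x,u)=\big(\lambda B(x)+\lambda\mu_Ax+R(x+u),\ u-R(x+u)\big)
\]
satisfies {\bf(H)} on $X\times X$, and the first components of its zeros are the solutions of \eqref{inc}.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) was observed above. Part (2) is the familiar augmented Lagrangian construction. Let $\Delta$ denote the difference between values at two points. Since $B+\mu_AId$ is monotone and $R$ is firmly nonexpansive,
\[
\langle\Delta F,(\Delta x,\Delta u)\rangle\ge\langle\Delta R,\Delta x+\Delta u\rangle-2\langle\Delta R,\Delta u\rangle+\|\Delta u\|^2\ge\|\Delta R-\Delta u\|^2\ge0.
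\]
The second component of $F$ vanishes exactly when $u\in\lambda(A(x)-\mu_Ax)$. The first then equals $\lambda B(x)+\lambda\mu_Ax+u$.
\end{proof}

Under assumption (A) of \cite{THAV} the map $T$ is a contraction, so part (1) applies. The next lemma is a form of Kato's inequality \cite{Kato}.

\begin{lemma}\label{kato}
Let $w$ be a locally Lipschitz curve in $X$. Suppose that at almost every time $\dot w=-g-cw+e$, where $c\ge0$ and $\|w+hg\|\ge(1+h\mu)\|w\|$ for all $h>0$. Then, almost everywhere,
\[
\tfrac{d}{dt}\|w\|\le-(c+\mu)\|w\|+\|e\|.
\]
\end{lemma}

\begin{proof}
As $h\downarrow0$,
\[
\|w(t-h)\|=\|(1+hc)w+hg-he\|+o(h)\ge(1+hc+h\mu)\|w\|-h\|e\|+o(h).\qedhere
\]
\end{proof}

\subsection{Equilibrium points and settling times}

A solution of a differential equation is a locally Lipschitz curve in the state space that satisfies the equation almost everywhere. An equilibrium is a zero of the right-hand side.

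\begin{definition}
Consider an autonomous system whose state consists of $x\in X$ and auxiliary variables. It \emph{solves $F(x)=0$ in the fixed time $T_{\max}$} if every admissible initial state gives a unique solution on $[0,\infty)$, and from time $T_{\max}$ on this solution rests at an equilibrium with $F(x)=0$.
\end{definition}

Such a solution is globally Lipschitz. The definition therefore excludes speeds that blow up at the settling time.

\subsection{Roughly self-contracted sequences}

The following is a quantitative version, for normed spaces, of a theorem of Durand-Cartagena and Tyson \cite[Theorem 1.3]{DT}. Its underlying idea is due to Zolotov \cite{Zol}. We include a short proof. Recall that a ball of radius $R$ in an $n$-dimensional normed space is covered by at most $(1+2R/\rho)^n$ balls of radius $\rho$.

\begin{lemma}\label{rough}
For every $n$ there are $\eps_n\in(0,1]$ and $C_n$ with the following property. If points $p_0,\dots,p_m$ of an $n$-dimensional normed space satisfy
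\[
\|p_j-p_l\|\le\|p_i-p_l\|+\eps_n\|p_i-p_j\|\qquad(i<j<l),
\]
then $\sum_{i=1}^m\|p_i-p_{i-1}\|\le C_n\|p_0-p_m\|$.
\end{lemma}

\begin{proof}
Put $q_i=p_{m-i}$, $d(i,j)=\|q_i-q_j\|$ and $\len(i,l)=\sum_{i\le j<l}d(j,j+1)$. Call a triple $i<j<l$ \emph{straight} if $d(i,l)\ge d(i,j)+\frac12d(j,l)$. Call a set of indices \emph{crooked} if it contains no straight triple.

Partition the unit sphere into at most $9^n$ sets of diameter at most $1/2$. Color a pair $i<j$ by the set containing the direction of $q_j-q_i$, choosing any direction for the zero vector. For unit vectors $e,e'$ in the same set and $s,s'\ge0$, we have $\|se+s'e'\|\ge s+s'/2$. Hence monochromatic triples are straight. By Ramsey's theorem, crooked sets have at most $h_*$ elements, for some $h_*=h_*(n)\ge2$. Set $\eps_n=1/(4h_*)$. For $i\le j\le l$, the hypothesis gives the first of the inequalities
\begin{equation}\label{three}
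d(i,j)\le d(i,l)+\eps_nd(j,l),\qquad d(i,j)\le2d(i,l),\qquad d(j,l)\le3d(i,l).
\end{equation}
The other two follow from it and the triangle inequality.

We prove the following claim by downward induction on $h\in\{1,\dots,h_*\}$.

\emph{There is $\Gamma_h=\Gamma_h(n)$ such that $\len(i,l)\le\Gamma_hd(i,l)$ whenever $J$ is a set of $h$ indices with maximum $i\le l$, and $J\cup\{j\}$ is crooked for all $i<j\le l$.}

For $h=h_*$ the hypothesis forces $l=i$. Let $h<h_*$ and $l>i$. Put $j_1=i+1$. Given $j_\nu$, let $j_{\nu+1}$ be the least $j\in(j_\nu,l]$ for which $J\cup\{j_\nu,j\}$ is not crooked. The process stops at some $j_w$.

For $\nu<w$, both $J\cup\{j_\nu\}$ and $J\cup\{j_{\nu+1}\}$ are crooked. So some triple $(g,j_\nu,j_{\nu+1})$ with $g\in J$ is straight. By \eqref{three}, the function $\phi(j)=\sum_{g\in J}d(g,j)$ then satisfies
\[
\phi(j_{\nu+1})-\phi(j_\nu)\ge(\tfrac12-h\eps_n)\,d(j_\nu,j_{\nu+1})\ge\tfrac14d(j_\nu,j_{\nu+1}).
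\]
Summing gives $\sum_{\nu<w}d(j_\nu,j_{\nu+1})\le4h\,d(j_1,j_w)\le16h\,d(i,l)$. The induction hypothesis applies to $J\cup\{j_\nu\}$ on $[j_\nu,j_{\nu+1}-1]$, and to $J\cup\{j_w\}$ on $[j_w,l]$. Together with \eqref{three} it yields
\[
\len(j_\nu,j_{\nu+1})\le(2\Gamma_{h+1}+3)\,d(j_\nu,j_{\nu+1}),\qquad\len(j_w,l)\le3\Gamma_{h+1}d(i,l).
\]
Also $d(i,j_1)\le2d(i,l)$. The claim follows with $\Gamma_h=2+16h(2\Gamma_{h+1}+3)+3\Gamma_{h+1}$. Taking $J=\{0\}$ and $l=m$ proves the lemma.
\end{proof}

\section{Anchored dynamical systems and fixed-time stability}\label{main}

Throughout, $a>1$ and $b>0$ are fixed; one may take $a=2$ and $b=1$.

\subsection{A nominal dynamical system}

We couple the flow of $-F$ to a moving anchor $y$:
\begin{equation}\label{nom}
\dot x=-F(x)+\frac at(y-x),\qquad\dot y=\frac bt(x-y),\qquad t\ge t_0>0.
\end{equation}
Eliminating $y$ gives
\[
\ddot x+\frac{a+b+1}{t}\dot x+\frac{d}{dt}F(x)+\frac{b+1}tF(x)=0,
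\]
which is the system of \cite{BCF}, with the same parameter range. Rescaling time, and replacing $F$ by $t_0F$, reduces \eqref{nom} to the case $t_0=1$.

We isolate the properties of \eqref{nom} that its discretization will share. Let $\TT$ be $[1,\infty)$ or $\{1,2,\dots\}$. In the first case, functions are locally Lipschitz and differential inequalities hold almost everywhere. In the second case, $\dot g(t)$ means $g(t)-g(t-1)$, such inequalities hold for $t\ge2$, and integrals mean sums.

\begin{definition}
Let $F:\Omega\to X$, where $\Omega\subseteq X$. Given $x:\TT\to\Omega$, $y:\TT\to X$ and $V:\TT\to[0,\infty)$, put
\[
U=\|x-y\|,\qquad r=V+aU,
\]
and for $p\in\Omega$ put
\[
P=\|x-p\|,\qquad Q=\|y-p\|,\qquad M_p=\max\{P,Q\}.
\]
We call $(x,y,V)$ an \emph{anchored orbit} of $F$ if, for every $p\in\Omega$,
\begin{gather}
\dot P\le\frac at(Q-P)+\|F(p)\|,\qquad\dot Q\le\frac bt(P-Q),\label{O1}\\
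t\dot U\le V-bU,\qquad t\dot V\le-(a-1)V+a(b+1)U,\label{O2}\\
t\|F(x(t))\|\le r(t)\quad\text{for all }t\in\TT.\label{O3}
\end{gather}
\end{definition}

\begin{lemma}\label{conseq}
Put $c=\frac{b}{3(a+b)}$, $\rho=\frac2{a+1}$ and $K_0=\frac{2a(a+b)}{a-1}$. Along an anchored orbit, $r(t)/t$ is nonincreasing. Moreover, for $p\in\Omega$, times $s\le t$ in $\TT$ and integers $0\le i\le j$,
\begin{align}
M_p(t)&\le M_p(s)+(t-s)\|F(p)\|,\label{max}\\
M_p(2s)&\le(1-c)M_p(s)+c\|x(s)-p\|+s\|F(p)\|,\label{mix}\\
r(2^j)&\le\rho^{j-i}r(2^i)+K_0\big(M_p(2^i)+2^j\|F(p)\|\big).\label{slave}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{O2}, $t\dot r\le r$. In both time settings this says that $r(t)/t$ is nonincreasing. Where $M_p=P$ we have $\dot M_p\le\dot P\le\|F(p)\|$, and where $M_p=Q$ we have $\dot M_p\le\dot Q\le0$. This proves \eqref{max}. The argument applies to any real-valued pair satisfying \eqref{O1}.

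We next note that, for $\nu>0$,
\begin{equation}\label{decay}
t\dot g\le-\nu g\ \text{ on }(s,2s]\quad\Longrightarrow\quad g(2s)\le\frac{\max\{g(s),0\}}{1+\nu/2}.
\end{equation}
Indeed, both $2^\nu$ and $\prod_{s<t\le2s}(1+\nu/t)$ are at least $1+\nu/2$.

Let $(\bar P,\bar Q)$ solve \eqref{O1} with equalities and without the term $\|F(p)\|$, starting from $\bar P(s)=P(s)$ and $\bar Q(s)=M_p(s)$. The function $g=\bar Q-\bar P$ satisfies $t\dot g=-(a+b)g$. Hence $g\ge0$, and $g(2s)\le\frac23g(s)$ by \eqref{decay}. Since $b\bar P+a\bar Q=(a+b)\bar Q-bg$ is constant,
\[
\bar P(2s)\le\bar Q(2s)\le M_p(s)-c\,(M_p(s)-P(s)).
\]
The pair $(P-\bar P,Q-\bar Q)$ satisfies \eqref{O1} and is nonpositive at time $s$. So both its components are at most $s\|F(p)\|$ at time $2s$. This proves \eqref{mix}.

Finally, let $\bar U$ be the maximum of $U$ on $[2^i,2^j]\cap\TT$. Apply \eqref{decay} repeatedly to $g=V-\frac{a(b+1)}{a-1}\bar U$, with $\nu=a-1$. This gives $r(2^j)\le\rho^{j-i}r(2^i)+\frac12K_0\bar U$. Since $U\le2M_p$, inequality \eqref{slave} follows from \eqref{max}.
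\end{proof}

\begin{proposition}\label{orbit}
Assume {\bf(H)} and let $t_0=1$. For all initial data, \eqref{nom} has a unique global solution. With $V=t\|\dot x\|$, it is an anchored orbit of $F$.
\end{proposition}

\begin{proof}
There is a unique maximal solution, and $\dot x$ is locally Lipschitz. Lemma \ref{kato}, applied to $x-p$, $y-p$ and $x-y$, gives \eqref{O1} and the first inequality of \eqref{O2}. For $p\in S$, the proof of \eqref{max} shows that the solution is bounded. It is therefore global. Inequality \eqref{O3} follows directly from \eqref{nom}.

Now let $w(t)=x(t+h)-x(t)$. Then $\dot w=-[F(x(t+h))-F(x(t))]-\frac atw+e_h$, where
\[
e_h(t)=\frac at\big(y(t+h)-y(t)\big)+\Big(\frac at-\frac a{t+h}\Big)(x-y)(t+h).
\]
As $h\downarrow0$, $e_h/h$ tends to $a(b+1)t^{-2}(x-y)$ locally uniformly. Apply Lemma \ref{kato}, integrate over an arbitrary compact interval, divide by $h$ and let $h\downarrow0$. We obtain
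\[
\frac d{dt}\|\dot x\|\le-\frac at\|\dot x\|+\frac{a(b+1)}{t^2}U
\]
almost everywhere. This is the second inequality of \eqref{O2}.
\end{proof}

\subsection{A rescaled dynamical system}

Writing $\beta=1/t$ makes \eqref{nom} autonomous, with vector field
\[
G(x,y,\beta)=\big(-F(x)+a\beta(y-x),\ b\beta(x-y),\ -\beta^2\big).
\]
Let $\|G\|$ be the sum of the norms of the three components. We normalize $G$, as is done for gradient flows in \cite{Cor}, and use the gain of \cite{Pol,Garg,THAV},
\[
\psi(\xi)=c_1\xi^{\kappa_1}+c_2\xi^{\kappa_2},\qquad c_1,c_2>0,\quad0<\kappa_1<1<\kappa_2.
\]
Without an error bound, a small residual does not mean that $S$ is near. We therefore evaluate $\psi$ at a variable $\xi$ that records the distance already travelled. The system is
\begin{equation}\label{sys}
(\dot x,\dot y,\dot\beta)=\varphi\,G,\qquad\dot\xi=\varphi\,\|G\|,\qquad
\varphi=\begin{cases}\psi(\xi)/\|G\|&\text{if }G\ne0,\\0&\text{if }G=0.\end{cases}
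\end{equation}
Its state space is $X\times X\times[0,\infty)\times(0,\infty)$, and an initial state is admissible if $\beta_0>0$. The equilibria are exactly the states with $\beta=0$ and $x\in S$.

\subsection{Fixed-time stability analysis}

Using a future point of the orbit as $p$ in \eqref{max} shows that the orbit is self-contracted up to errors of size $r$. These errors are as large as the steps that we want to sum, so Lemma \ref{rough} does not apply directly. The next lemma finds enough times at which they are negligible.

\begin{lemma}\label{key}
Let $(z_k)_{k\ge0}$ be a sequence of diameter at most $D$ in an $n$-dimensional normed space, and let $0\le r_k\le D$. Suppose that there are $K\ge1$ and a function $N(\cdot,\cdot)$ such that:
\begin{enumerate}
\item[\rm(i)] $\|z_j-z_l\|\le\|z_i-z_l\|+r_i+r_j$ for $i\le j\le l$;
\item[\rm(ii)] $r_j\le K(\|z_i-z_l\|+r_i+r_l)$ for $i\le j\le l$;
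\item[\rm(iii)] for all $R,\eta,h>0$, if $r_k\le h$ and $\|z_k-z_{k'}\|\le Rh$ throughout a block of $N(R,\eta)$ consecutive indices, then $r_j\le\eta h$ for some $j$ in the block.
\end{enumerate}
Then $\sum_kr_k\le CD$, where $C$ depends only on $n$, $K$ and $N(\cdot,\cdot)$.
\end{lemma}

\begin{proof}
Put $\eps=\eps_n/8$, $R=4+2/\eps$, $\eta=\eps/(4K)$ and $N=N(R,\eta)$. Call $k$ a \emph{peak} if $r_k>0$ and $r_j\le2r_k$ whenever $|j-k|\le N$.

\emph{Step 1. Every peak $k\ge N$ has indices $k-N\le i\le k\le l\le k+N$ such that $\Delta=\|z_i-z_l\|$ satisfies}
\begin{equation}\label{bracket}
r_i\le\eps\Delta,\qquad r_l\le\eps\Delta,\qquad r_k\le2K\Delta.
\end{equation}
By (ii), the third inequality follows from the first two. Let $h=2r_k$. If $\|z_{k-N}-z_{k+N}\|\ge h/\eps$, take $i=k-N$ and $l=k+N$. Otherwise, by (i), all $z_j$ with $|j-k|\le N$ lie within $h/\eps+2h$ of $z_{k+N}$. So they form a set of diameter at most $Rh$. Applying (iii) on each side of $k$ gives $i$ and $l$ with $r_i,r_l\le\eta h$. Now (ii) gives $h/2\le K(\Delta+2\eta h)$. Hence $\Delta\ge h/(4K)$ and $\eta h\le\eps\Delta$, as required.

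\emph{Step 2. The sum over the peaks.} Let $N\le k_1<\dots<k_m$ be peaks with gaps larger than $2N$. Let $i_\nu,l_\nu,\Delta_\nu$ be given by Step 1, so that $l_\nu<i_{\nu+1}$. Put $e_0=i_1$ and $e_m=l_m$. For $0<\nu<m$, let $e_\nu$ be whichever of $l_\nu$ and $i_{\nu+1}$ has the smaller value of $r$. Then
\[
e_{\nu-1}\le i_\nu\le l_\nu\le e_\nu,\qquad r_{e_{\nu-1}}\le\eps\Delta_\nu,\qquad r_{e_\nu}\le\eps\Delta_\nu.
\]
Write $p_\nu=z_{e_\nu}$. Fix $\mu<\nu$, and let $\Delta_\tau$ be the largest of $\Delta_{\mu+1},\dots,\Delta_\nu$. For $j\in\{i_\tau,l_\tau\}$, property (i) gives $\|z_j-p_\nu\|\le\|p_\mu-p_\nu\|+2\eps\Delta_\tau$. Thus $\Delta_\tau\le2\|p_\mu-p_\nu\|+4\eps\Delta_\tau$. Since $\eps\le1/8$,
\begin{equation}\label{sep}
\Delta_\tau\le4\|p_\mu-p_\nu\|.
\end{equation}
For $\nu'>\nu$, another application of (i) now gives
\[
\|p_\nu-p_{\nu'}\|\le\|p_\mu-p_{\nu'}\|+2\eps\Delta_\tau\le\|p_\mu-p_{\nu'}\|+\eps_n\|p_\mu-p_\nu\|.
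\]
So Lemma \ref{rough} applies to $(p_\nu)$. By \eqref{bracket}, and by \eqref{sep} with $\mu=\nu-1$,
\[
\sum_\nu r_{k_\nu}\le2K\sum_\nu\Delta_\nu\le8K\sum_\nu\|p_\nu-p_{\nu-1}\|\le8KC_nD.
\]
Split the peaks $k\ge N$ into residue classes modulo $2N+1$, and use $r_k\le D$ for $k<N$. The sum of $r_k$ over all peaks is then at most
\[
\Sigma=ND+8(2N+1)KC_nD.
\]

\emph{Step 3. The remaining indices.} If $r_k>0$ and $k$ is not a peak, move to an index within distance $N$ at which $r$ is more than twice as large, and repeat. Since $r$ is bounded, after some number $d$ of moves we reach a peak $k'$. It satisfies $|k-k'|\le dN$ and $r_k\le2^{-d}r_{k'}$. Therefore
\[
\sum_kr_k\le\Sigma\sum_{d\ge0}(2dN+1)2^{-d}=(4N+2)\Sigma.\qedhere
\]
\end{proof}

Property (iii) takes the place of a dissipation inequality. It holds for anchored orbits because a confined orbit must return many times near one point, and each return pulls the anchor towards that point.

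\begin{proposition}\label{sum}
Let $\dim X=n<\infty$, let $(x,y,V)$ be an anchored orbit of $F$, and let $F(x^*)=0$. Then $r(t)\to0$, and
\[
\int_\TT\frac{r(t)}t\,dt\le C(n,a,b)\big(r(1)+M_{x^*}(1)\big).
\]
\end{proposition}

\begin{proof}
Put $z_k=x(2^k)$ and $r_k=r(2^k)$. By \eqref{max} and \eqref{slave} with $p=x^*$, the diameter of $(z_k)$ and all the $r_k$ are at most $D=r(1)+K_0M_{x^*}(1)$. We verify the hypotheses of Lemma \ref{key}.

Let $i\le j\le l$ and $p=z_l$. Since $U\le r$ and $r(t)/t$ is nonincreasing, \eqref{O3} gives
\begin{equation}\label{future}
M_p(2^i)\le\|z_i-z_l\|+r_i,\qquad2^j\|F(p)\|\le2^{j-l}r_l\le\min\{r_j,r_l\}.
\end{equation}
Thus \eqref{max} gives (i), and \eqref{slave} gives (ii) with $K=K_0+1$.

For (iii), fix $R,\eta>0$. Choose $\zeta>0$ and an integer $m\ge1$ such that
\[
\rho^m+K_0\big((1-c)^{m-1}+\zeta+2^{1-m}\big)\le\eta,
\]
and put $N(R,\eta)=\lceil3m(1+4R/\zeta)^n\rceil$. Consider a block as in (iii). By the pigeonhole principle, it contains indices $k_1<\dots<k_{3m}$ whose points $z_{k_\nu}$ lie in one ball of radius $\zeta h/2$. Let $l=k_{3m}$ and $p=z_l$. Then $\|z_{k_\nu}-p\|\le\zeta h$ and $\|F(p)\|\le2^{-l}h$.

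Set $E_\nu=M_p(2^{k_\nu})-\zeta h$, so that $E_1\le h$ by \eqref{future}. Applying \eqref{mix} and then \eqref{max} gives
\[
E_{\nu+1}\le(1-c)E_\nu+(2^{k_{\nu+1}}-2^{k_\nu})2^{-l}h.
\]
Since $k_m\le l-m$, it follows that
\[
M_p(2^{k_m})\le\big((1-c)^{m-1}+\zeta+2^{-m}\big)h.
\]
Use \eqref{slave} with $i=k_m$ and $j=k_{2m}$. As $j-i\ge m$ and $l-j\ge m$, we get $r_j\le\eta h$. This proves (iii).

Lemma \ref{key} now gives $\sum_kr_k\le CD$. On $[2^k,2^{k+1})$ we have $r(t)/t\le2^{-k}r_k$. Hence the integral is at most $\sum_kr_k$, and $r(t)\to0$.
\end{proof}

We can now prove the two main results of this section.

\begin{theorem}\label{length}
Let $X$ be a normed space of dimension $n<\infty$, and assume {\bf(H)}. Let $(x,y)$ solve \eqref{nom} from $(x_0,y_0)$, and put
\[
R_0=\dist(x_0,S)+\|x_0-y_0\|+t_0\|F(x_0)\|.
\]
Then
\[
\int_{t_0}^\infty\big(\|\dot x\|+\|\dot y\|+\|F(x)\|\big)\,dt\le CR_0,
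\]
where $C$ depends only on $n,a,b$. Moreover, $x(t)$ and $y(t)$ converge to the same point of $S$, and $\|F(x(t))\|=o(1/t)$.
\end{theorem}

\begin{proof}
The statement is invariant under the rescaling to $t_0=1$. Each term of the integrand is at most $(1+b)r/t$, and $r(1)\le\|F(x_0)\|+2a\|x_0-y_0\|$. The estimate follows from Propositions \ref{orbit} and \ref{sum}, with $x^*$ a point of $S$ nearest to $x_0$. Curves of finite length converge. Since $r(t)\to0$, we have $\|x-y\|\to0$ and $t\|F(x)\|\to0$.
\end{proof}

\begin{theorem}\label{fixed}
Let $X$ be a normed space of dimension $n<\infty$, and assume {\bf(H)}. Then \eqref{sys} solves $F(x)=0$ in the fixed time
\[
T_{\max}=\int_0^\infty\frac{d\xi}{\psi(\xi)}\le\frac1{c_1(1-\kappa_1)}+\frac1{c_2(\kappa_2-1)}.
\]
The speed of $(x,y,\beta)$ is at most $\psi(\xi_0+\beta_0+CR_0)$, where $C$ and $R_0$ are as in Theorem \ref{length} with $t_0=1/\beta_0$. For every $p\in S$, the function $\max\{\|x-p\|,\|y-p\|\}$ is nonincreasing. In particular, $(p,p)$ is Lyapunov stable in the variables $(x,y)$.
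\end{theorem}

\begin{proof}
Let $(x,y)$ solve \eqref{nom} with $t_0=1/\beta_0$. Then $Z(t)=(x(t),y(t),1/t)$ satisfies $\dot Z=G(Z)\ne0$. Define
\[
\Xi(t)=\xi_0+\int_{t_0}^t\|G(Z(\tau))\|\,d\tau,\qquad s(t)=\int_{\xi_0}^{\Xi(t)}\frac{d\xi}{\psi(\xi)}.
\]
By Theorem \ref{length}, $\Xi(\infty)\le\xi_0+\beta_0+CR_0$, and $Z(t)\to(x^*,x^*,0)$ for some $x^*\in S$. The map $s$ is a $C^1$ diffeomorphism of $[t_0,\infty)$ onto an interval $[0,s^*)$ with $s^*\le T_{\max}$. By the chain rule, $(Z,\Xi)\circ s^{-1}$ solves \eqref{sys} on $[0,s^*)$ and obeys the stated speed bound. Extending it by its limit, which is an equilibrium, gives a Lipschitz solution on $[0,\infty)$.

The right-hand side of \eqref{sys} is locally Lipschitz where $\beta>0$. So every solution agrees with this one on $[0,s^*]$. Afterwards $\beta$ stays zero, since it is nonnegative and nonincreasing. Thus $y$ is constant and $\dot x=-\varphi F(x)$ with $\varphi\ge0$. By Lemma \ref{kato}, $\|x-x^*\|$ is nonincreasing, hence zero. Then $G=0$ and $\xi$ is constant. This proves uniqueness.

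The monotonicity statement is \eqref{max} with $p\in S$. The bound on $T_{\max}$ follows by splitting the integral at $\xi=1$.
\end{proof}

\begin{remark}\label{unknown}
If $\kappa_1=1-1/\nu$ and $\kappa_2=1+1/\nu$ with $\nu>1$, then $T_{\max}=\pi\nu/(2\sqrt{c_1c_2})$. The norm enters \eqref{sys} only through $\|G\|$. Using the Euclidean norm there leaves $T_{\max}$ unchanged, and affects the speed bound only through the equivalence constants of the two norms. Hence one does not need to know a norm for which $F$ is accretive.
\end{remark}

\subsection{Infinite-dimensional spaces}

A \emph{$\delta$-problem} in $X$, where $0<\delta\le1$, is a $\delta$-Lipschitz map $T:Y\to Y$ that has a fixed point, with $Y$ a closed subspace of $X$.

\begin{definition}
A \emph{local solver} for a class of problems assigns to each $T:Y\to Y$ in the class and each $x_0\in Y$ a continuous path $x_T:[0,\infty)\to Y$. The path starts at $x_0$ and converges to a fixed point of $T$. We require that $x_{T'}=x_T$ on $[0,t]$ whenever a map $T':Y\to Y$ of the class agrees with $T$ on a neighborhood of $x_T([0,t])$. We put
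\[
\Lambda_X(\delta)=\inf\ \sup_{T,\ x_0\notin\Fix T}\frac{\operatorname{length}(x_T)}{\dist(x_0,\Fix T)},
\]
where the infimum is over the local solvers for all $\delta$-problems in $X$.
\end{definition}

A local solver may have unlimited memory and may use all derivatives of $T$ along its path. The system of \cite{THAV} is an example for $\delta<1$, and so is \eqref{nom} whenever it converges. The number $\Lambda_X(\delta)$ is the best settling time, per unit of initial distance, under the speed limit $1$. For $\delta<1$ we write
\[
\mathsf L=\log\frac{e}{1-\delta}.
\]

Recall from \cite[Theorem 1]{Xu} that if $X$ is $q$-uniformly convex, then there is $c_X>0$ with
\begin{equation}\label{xu}
\|(1-h)v+hw\|^q\le(1-h)\|v\|^q+h\|w\|^q-c_Xh(1-h)^q\|v-w\|^q
\end{equation}
for all $v,w\in X$ and $h\in[0,1]$. For $1<p<\infty$, every $L^p$ space has this property with $q=\max\{p,2\}$.

\begin{proposition}\label{upper}
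Let $T$ be a $\delta$-contraction of a Banach space $X$, with fixed point $x^*$. Take $F=Id-T$, $t_0=1$ and $y_0=x_0$ in \eqref{nom}. Then $x$ and $y$ converge to $x^*$, and their lengths are at most $C(a,b)\,\mathsf L\,\|x_0-x^*\|$. If \eqref{xu} holds, their lengths are at most $C(a,b,q,c_X)\,\mathsf L^{1-1/q}\|x_0-x^*\|$.
\end{proposition}

\begin{proof}
Let $d=\|x_0-x^*\|$ and $\mu=1-\delta$, and take $x^*$ as the reference point in $P$ and $Q$. Then $P,Q\le d$ and $V(1)\le2d$. The two lengths are $\int V/t\,dt$ and $b\int U/t\,dt$. By \eqref{O2},
\[
(a-1)\int_1^\infty\frac Vt\,dt\le V(1)+a(b+1)\int_1^\infty\frac Ut\,dt.
\]
So it suffices to bound the last integral.

Lemma \ref{kato} gives $\dot P\le-\mu P+\frac at(Q-P)$. For $t\ge1/\mu$ it follows that
\[
t\frac d{dt}\Big(P+\frac{a+1/2}{b}\,Q\Big)\le-\frac{P+Q}2.
\]
Since $U\le P+Q$, we get $\int_{1/\mu}^\infty U/t\,dt\le\int_{1/\mu}^\infty(P+Q)/t\,dt\le C(a,b)d$. Also $\int_1^{1/\mu}U/t\,dt\le2d\log(1/\mu)$. This proves the first bound. Both curves therefore converge, and integrability of $(P+Q)/t$ forces their limits to be $x^*$.

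Assume \eqref{xu}, and put $\Psi=\|\cdot-x^*\|^q$. The directional derivative $\Psi'(x;\cdot)$ is sublinear. Convexity and \eqref{xu} give
\[
\Psi'(x;Tx-x)\le\Psi(Tx)-\Psi(x)\le0,\qquad\Psi'(x;y-x)\le\Psi(y)-\Psi(x)-c_XU^q.
\]
The second inequality also holds with $x$ and $y$ exchanged. Hence the right derivative of $b\Psi(x)+a\Psi(y)$ is at most $-2abc_XU^q/t$. Thus $\int_1^\infty U^q/t\,dt\le(a+b)d^q/(2abc_X)$. H\"older's inequality on $[1,1/\mu]$, for the measure $dt/t$, gives the second bound.
\end{proof}

The proof of Theorem \ref{fixed} used finite dimension only through finite length and convergence. So \eqref{sys}, started with $y_0=x_0$ and $\beta_0=1$, reaches the fixed point of every contraction of every Banach space within the same time $T_{\max}$.

The lower bound is a resisting oracle argument in the tradition of \cite{NY}. Its geometrically separated rates resemble the quadratic examples for gradient flow in \cite{GBR}.

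\begin{proposition}\label{lower}
Let $1<p<\infty$ and $\gamma=2^{-p-2}$. Let $I$ be $\{1,\dots,m\}$ or $\{1,2,\dots\}$, and let $(s_i)\in\ell_p(I)$ be positive and nonincreasing. There are nonexpansive maps $T_\sigma$ of $\ell_p(I)$, indexed by $\sigma\in\{\pm1\}^I$, such that:
\begin{enumerate}
\item the unique fixed point of $T_\sigma$ is $(\sigma_is_i)_{i\in I}$;
\item for finite $I$, each $T_\sigma$ is Lipschitz with constant $1-\gamma^m/(2p)$;
\item every local solver for this family, started at $0$, has for some $\sigma$ a path of length at least $\frac13\sum_is_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\chi(t)=\min\{1,\max\{0,2t-1\}\}$. Put $g_0=1$ and $g_i(x)=\min_{j\le i}\sigma_jx_j/s_j$, and define
\[
(T_\sigma x)_i=(1-\gamma^i)x_i+\gamma^i\sigma_is_i\,\chi(g_{i-1}(x)).
\]
The point $(\sigma_is_i)$ is fixed. Let $w=x-x'$. Since $(s_i)$ is nonincreasing, the values of $s_i\chi(g_{i-1})$ at $x$ and $x'$ differ by at most $2\max_{j<i}|w_j|$. Convexity of $|\cdot|^p$ gives
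\[
\|T_\sigma x-T_\sigma x'\|^p\le\sum_j\Big(1-\gamma^j+2^p\sum_{i>j}\gamma^i\Big)|w_j|^p\le\sum_j\Big(1-\frac{\gamma^j}2\Big)|w_j|^p.
\]
This proves nonexpansiveness, (1) and (2).

Fix a local solver. Along its path for $T_\sigma$, let $t_i$ be the first time at which $g_i=1/3$, for $i\ge1$. This time exists because $g_i$ starts at $0$ and tends to $1$. Also $t_i\le t_{i+1}$. Up to time $t_i$ the path lies in the open set $\{g_i<1/2\}$. Both this set and the restriction of $T_\sigma$ to it depend only on $\sigma_1,\dots,\sigma_i$. By locality, so do $t_i$ and $x(t_i)$.

We may therefore take $\sigma_1=1$ and choose the other signs successively so that $\sigma_{i+1}x_{i+1}(t_i)\le0$. Then $\|x(t_1)\|\ge s_1/3$ and $\|x(t_{i+1})-x(t_i)\|\ge s_{i+1}/3$, which proves (3).
\end{proof}

\begin{theorem}\label{banach}
Let $X\ne\{0\}$ be a Banach space, let $0<\delta<1$, and let $1<p<\infty$.
\begin{enumerate}
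\item $\Lambda_X(1)<\infty$ if and only if $\dim X<\infty$.
\item If $\dim X=\infty$, then $C^{-1}\mathsf L^{1/2}\le\Lambda_X(\delta)\le C\,\mathsf L$, with an absolute constant $C$.
\item If $X$ is an infinite-dimensional $L^p$ space, then
\[
C_p^{-1}\,\mathsf L^{1-1/\max\{p,2\}}\le\Lambda_X(\delta)\le C_p\,\mathsf L^{1-1/\max\{p,2\}}.
\]
In particular, the order is $\mathsf L^{1/2}$ in infinite-dimensional Hilbert spaces.
\item Every local solver for the nonexpansive maps of $\ell_p$ with a unique fixed point has a path of infinite length. So it cannot solve all these problems in finite time with bounded speed, even if the time and the speed may depend on the problem.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in (2) and (3) follow from Proposition \ref{upper}, applied in $Y$. Since $\Lambda_X\ge1$, we need the lower bounds only for $\delta$ close to $1$. Let $m$ be the largest integer with $\gamma^m\ge4p(1-\delta)$. Then $m$ is at least a positive multiple of $\mathsf L$, with a factor depending only on $p$. Take $s_i=1$ in Proposition \ref{lower}. This gives $\delta$-problems in $\ell_p^m$ with initial distance $m^{1/p}$, on one of which the length is at least $m/3$. An infinite-dimensional $L^p$ space contains $\ell_p^m$ isometrically, so (3) holds for $p\ge2$.

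For (2), use this construction with $p=2$. By Dvoretzky's theorem \cite{Dvo}, $X$ has an $m$-dimensional subspace $Y$ with a Euclidean norm $|\cdot|$ such that
\[
|v|\le\|v\|\le(1+\gamma^m/8)|v|\qquad(v\in Y).
\]
For the norm of $X$, the maps $T_\sigma$ on $Y$ have Lipschitz constant at most
\[
(1+\gamma^m/8)(1-\gamma^m/4)\le1-\gamma^m/8\le\delta.
\]
The length is at least $m/3$ for some $\sigma$, and the initial distance is at most $2\sqrt m$. This proves (2), and hence also (3) for $p<2$.

If $\dim X<\infty$, then $\Lambda_X(1)<\infty$ by Theorem \ref{length}, because $\|x_0-Tx_0\|\le2\dist(x_0,\Fix T)$. If $\dim X=\infty$, then $\Lambda_X(1)\ge\Lambda_X(\delta)$ for all $\delta<1$, so $\Lambda_X(1)=\infty$ by (2). This proves (1). For (4), take $s_i=1/i$ for all $i\ge1$ in Proposition \ref{lower}.
\end{proof}

For $p=2$, the map $(Id+T_\sigma)/2$ is the resolvent of a maximal monotone operator \cite{BC}. So the obstruction in (4) already occurs for \eqref{inc} with $B=0$.

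\section{Consistent discretization}\label{secdisc}

Let $T:\Omega\to\Omega$ be nonexpansive, where $\Omega\subseteq X$ is closed and convex. Starting from $x_0=y_0\in\Omega$, define for $k\ge1$
\begin{equation}\label{iter}
x_k=Tx_{k-1}+\frac a{k+a+b}(y_{k-1}-Tx_{k-1}),\qquad
y_k=y_{k-1}+\frac b{k+a+b}(Tx_{k-1}-y_{k-1}).
\end{equation}
Eliminating $y_k$ gives, with $\alpha=a+b+1$,
\[
x_{k+1}=x_k+\frac{b+1}{k+\alpha}(Tx_k-x_k)+\frac k{k+\alpha}(Tx_k-Tx_{k-1}).
\]
This is the fast Krasnoselskii--Mann method \cite[Algorithm 1]{BCF}, with the parameters $\theta=b+1$ and $\sigma=\alpha$ in the notation used there.

\begin{theorem}\label{disc}
Let $X$ be a normed space of dimension $n<\infty$, and suppose that $\Fix T\ne\emptyset$. Then
\[
\sum_{k\ge1}\big(\|x_k-Tx_k\|+\|x_k-x_{k-1}\|+\|y_k-y_{k-1}\|\big)\le C(n,a,b)\dist(x_0,\Fix T).
\]
Both sequences converge to the same fixed point, and $\|x_k-Tx_k\|=o(1/k)$.
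\end{theorem}

\begin{proof}
The points $x_k$ and $y_k$ are convex combinations of $Tx_{k-1}$ and $y_{k-1}$, so they lie in $\Omega$. Put $u_k=x_k-y_k$ and $v_k=x_k-x_{k-1}$. Then $u_k=\frac k{k+a+b}(Tx_{k-1}-y_{k-1})$, and \eqref{iter} becomes
\begin{equation}\label{implicit}
x_k=Tx_{k-1}-\frac aku_k,\qquad y_k=y_{k-1}+\frac bku_k.
\end{equation}
We check that these sequences, with $V(k)=k\|v_k\|$, form an anchored orbit of $F=Id-T$. For $p\in\Omega$,
\begin{align*}
\Big(1+\frac ak\Big)(x_k-p)&=(Tx_{k-1}-Tp)-F(p)+\frac ak(y_k-p),\\
\Big(1+\frac bk\Big)(y_k-p)&=(y_{k-1}-p)+\frac bk(x_k-p).
\end{align*}
Taking norms gives \eqref{O1}. The identity $(1+b/k)u_k=u_{k-1}+v_k$ gives the first inequality of \eqref{O2}. For $k\ge2$, it also gives
\[
\frac{u_k}k-\frac{u_{k-1}}{k-1}=\frac1{k-1}\Big(v_k-\frac{b+1}ku_k\Big).
\]
Subtracting two consecutive instances of \eqref{implicit}, we obtain
\[
(k-1+a)v_k=(k-1)(Tx_{k-1}-Tx_{k-2})+\frac{a(b+1)}ku_k.
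\]
Taking norms gives the second inequality of \eqref{O2}. Finally,
\[
\|x_k-Tx_k\|\le\|x_k-Tx_{k-1}\|+\|v_k\|=r(k)/k,
\]
which is \eqref{O3}.

Let $x^*$ be a fixed point nearest to $x_0$, and put $d=\|x_0-x^*\|$. Then $M_{x^*}(1)\le d$ and $r(1)\le2(1+a)d$. Each of the three terms in the sum is at most $(1+b)r(k)/k$. The conclusions follow from Proposition \ref{sum}, as in Theorem \ref{length}.
\end{proof}

In particular, the polygon through the iterates can be traversed with the speed law of \eqref{sys}. Its speed stays bounded, and it arrives at a fixed point by the same time $T_{\max}$. This does not assert that the number of iterations is finite.

\section{Applications}\label{appl}

In this section the variable lies in $\R^n$, and each problem is assumed to have a solution. The solution need not be unique.

\subsection{Composite optimization}

Consider minimizing $f+g$, where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. For $0<\lambda\le2/L$, the map $T=\prox_{\lambda g}\circ(Id-\lambda\nabla f)$ is nonexpansive. So \eqref{sys} reaches a minimizer by time $T_{\max}$, and \eqref{iter} has summable residuals. This includes the lasso problem in Example 2 of \cite{THAV}. Its matrix has four rows and five columns, so its gradient is not strongly monotone.

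\subsection{Mixed variational inequalities}

Consider finding $x^*$ such that
\[
\langle B(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\qquad\text{for all }x,
\]
with $g$ as above and $B$ monotone and locally Lipschitz. Lemma \ref{reduce}(2) gives the operator
\[
F(x,u)=(\lambda B(x)+x+u-w,\ w-x),\qquad w=\prox_{\lambda g}(x+u).
\]
By Theorem \ref{fixed}, the problem is solved by time $T_{\max}$. Each evaluation of the field uses one value of $B$ and one proximal step. The strong monotonicity required in \cite{Garg,THAV} is not needed.

\subsection{Variational inequalities}

Taking $g$ to be the indicator function of a closed convex set $\Omega$ covers monotone variational inequalities. Other norms give further classes; see \cite{DJPB} for non-Euclidean monotone operators. For example, let $\Omega$ be a product of closed intervals, and let $B$ be a $C^1$ map with
\[
\sum_{j\ne i}|\partial_jB_i(x)|\le\partial_iB_i(x)\le1/\lambda\qquad\text{for all }i\text{ and }x.
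\]
Such a map need not be monotone, as $B(x_1,x_2)=(0,x_2-x_1)$ shows. However, both $Id-\lambda B$ and the Euclidean projection onto $\Omega$ are nonexpansive for $\|\cdot\|_\infty$. Theorems \ref{fixed} and \ref{disc} therefore apply.

\section{Illustrations}\label{illus}

\noindent{\bf Example 1: a scalar gain is not enough.} Identify $\R^2$ with $\mathbb C$. Take $A=\omega^2Id$, $B(x)=i\omega x$ and $\lambda=1$, with $\omega>0$. These data satisfy assumption (A) of \cite{THAV}, and $T$ has contraction factor $\delta=(1+\omega^2)^{-1/2}$. Since $F(x)=\frac{\omega^2+i\omega}{1+\omega^2}\,x$, the orbit of $-F$ from $x_0$ is a spiral of length $|x_0|/\sqrt{1-\delta^2}$. A scalar gain does not change this curve. So, for every choice of gain, the product of settling time and maximal speed diverges as $\omega\to0$. For \eqref{sys}, both factors stay bounded.

\medskip
\noindent{\bf Example 2: a uniform time needs a discontinuous field.} Consider a finite-dimensional system $\dot Z=\Phi(Z,F(x))$ with $\Phi$ continuous, where $x\in\R$ is a component of $Z$. Fix an initial state with $x=0$. Suppose that for $F\equiv0$ the solution is unique and global, with $x\equiv0$. For $F(x)=\eta(x-1)$, the solutions converge to this one on compact time intervals as $\eta\downarrow0$. The time needed to reach $x=1$ therefore tends to infinity. The field in \eqref{sys} is discontinuous only at its equilibria.

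\medskip
\noindent{\bf Example 3: the boundary parameters.} For $F(x)=ix$ and $(a,b)=(2,0)$ or $(1,1)$, the explicit solutions in \cite[Section 2.2.1]{BCF} have residuals of exact order $1/t$. So Theorem \ref{length} does not extend to $b=0$ or to $a=1$.

\section{Conclusion}\label{concl}

In finite dimension, a locally Lipschitz operator that has a zero and is accretive for some norm can be solved in fixed time with bounded speed. The underlying length estimate survives discretization. A uniform estimate of this kind holds in no infinite-dimensional Banach space, and in $L^p$ we have determined its optimal replacement for contractions.

The constant $C(n,a,b)$ produced by our proof is very large, since it comes from Ramsey's theorem. It affects the speed bound but not $T_{\max}$. Proposition \ref{lower} with large $p$ shows that it must grow at least linearly in $n$. We do not know its true growth, or the order of $\Lambda_X(\delta)$ for $X=L^1$ and $X=L^\infty$.

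\end{document}
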